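# On Arrow's choice axiom and its application to characterizing pseudomonotone$_*$ and paramonotone maps

Claude

*Autonomous unpublished manuscript*

Paramonotone and pseudomonotone$_*$ maps are studied because their variational inequalities have a cutting plane property. This property is a form of Arrow's choice axiom, so it makes sense for problems in which no map is given. We consider an arbitrary rule assigning a nonempty set of solutions to each convex weakly compact subset, or merely to each triangle, of an open convex subset of a Banach space. We prove that the rule satisfies Arrow's axiom, together with a locality and a closedness condition on segments, if and only if it is the solution map of the Stampacchia variational inequality of an upper semicontinuous pseudomonotone$_*$ map with nonempty convex w$^*$-compact values. For single-valued rules locality is automatic and the map is strictly pseudomonotone. If such a rule is separable on a product of at least three essential factors, then it is represented by a product of maps, unique up to one positive constant, all but at most one of which are paramonotone. For symmetric rules this characterizes paramonotone maps. No transitivity or differentiability is assumed.

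Keywords: Paramonotone maps; Pseudomonotone$_*$ maps; Variational inequality problems; Arrow's choice axiom; Separability.

AMS Subject Classification: 49J40; 47H05; 47H04; 91B06.

## 1 Introduction

Let $\Omega$ be a nonempty open convex subset of a real Banach space $X$. Given a map $T:\Omega\to2^{X^*}$ and a convex set $K\subseteq\Omega$, we denote by $S(T,K)$ the solution set of the Stampacchia variational inequality:

$$S(T,K)=\{x\in K:\ \exists x^*\in T(x)\ \ \forall y\in K,\ \langle x^*,y-x\rangle\ge0\}.$$

Paramonotone maps [1, 2] and the more general pseudomonotone$_*$ maps [3, 4] owe their role in algorithms to the cutting plane property

$$x\in S(T,K),\quad y\in K,\quad \langle y^*,x-y\rangle\ge0\text{ for some }y^*\in T(y)\quad\Rightarrow\quad y\in S(T,K).\tag{1}$$

Hadjisavvas and Schaible [4, Theorem 4.1] proved that, among pseudomonotone maps on $\Omega$ with convex w$^*$-compact values, this property singles out the pseudomonotone$_*$ ones; see also [5]. They suggested that these maps form exactly the right class for cutting plane methods. Their theorem, however, compares variational inequalities only with each other. It does not say whether problems of some other kind have the same property.

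This question is meaningful because (1) can be stated without $T$. The inequality in (1) says that $y$ solves the problem on the segment $[y,x]$. Read in this way, (1) is a form of Arrow's choice axiom [6]: if the feasible set shrinks and some solutions survive, then the new solutions are exactly the survivors. For problems with unique solutions this is Nash's independence of irrelevant alternatives [7].

In this paper we start from an arbitrary rule $K\mapsto C(K)$ satisfying Arrow's axiom. We assume in addition that, on segments, local solutions are global and being a solution is a closed condition. We show that these rules are exactly the solution maps of upper semicontinuous pseudomonotone$_*$ maps with nonempty convex w$^*$-compact values (Theorem 3.5). Thus the linear functionals, the cuts and pseudomonotonicity itself are all consequences of the axioms.

We then ask where monotonicity comes from. Suppose that the variables form at least three blocks, each of which matters, and that decisions about two blocks do not depend on the values at which the others are frozen. We show that the rule is then given by a product of maps. These are determined up to one constant, rather than a positive function, and all but at most one of them are paramonotone (Theorem 4.5). If the blocks are treated symmetrically, one obtains exactly the paramonotone maps with the above continuity (Corollary 4.6). The last section contains applications to cutting planes and to majority voting.

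Choice from convex sets has been studied mainly in economics. Moulin [8] on the line, and Bossert and Peters [9, 10] in $\mathbb R^n$, showed that the axioms of Nash and Arrow, with continuity conditions, lead to single-peaked or single-plateaued choice along lines. Peters and Wakker [11] showed that continuous Pareto optimal rules satisfying Nash's axiom maximize a function in dimension two, but need not do so in higher dimensions. Brandl and Brandt [12] characterized maximization of continuous convex relations, using an expansion axiom that involves convex hulls.

Theorem 4.5 is a counterpart of the additive representation theorems of Debreu [13], who assumes a transitive order, and Lensberg [14], whose blocks are one-dimensional. In both cases the outcome is an objective function, which need not exist here. For a *given* quasiconvex sum or generalized monotone product, the principle that at most one factor fails to be convex or monotone is due to Debreu and Koopmans [15] and to Crouzeix and Hassouni [16].

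We now fix our terminology. A map $T:\Omega\to2^{X^*}$ will be called *regular* if it is norm-to-w$^*$ upper semicontinuous with nonempty convex w$^*$-compact values. Equivalently, it has nonempty convex values, is locally bounded, and its graph is norm$\times$w$^*$ closed in $\Omega\times X^*$. The regular monotone maps are the restrictions to $\Omega$ of the maximal monotone maps whose domain contains $\Omega$ [17].

In the following definitions $(x,x^*)$ and $(y,y^*)$ range over the graph of $T$.

- A monotone map is *paramonotone* if $\langle x^*-y^*,x-y\rangle=0$ implies $x^*\in T(y)$ and $y^*\in T(x)$.
- $T$ is *pseudomonotone* if $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$. The implication then also holds with both inequalities strict.
- $T$ is *strictly pseudomonotone* if $\langle x^*,y-x\rangle\ge0$ and $x\ne y$ imply $\langle y^*,y-x\rangle>0$.
- A pseudomonotone map is *pseudomonotone$_*$* [4] if $\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0$ implies $x^*\in\widehat T(y)$ and $y^*\in\widehat T(x)$.

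Here $\widehat T(x)=\mathbb R_{++}T(x)$ if $0\notin T(x)$. If $0\in T(x)$, then $\widehat T(x)$ is the normal cone at $x$ to the set $\{y:\exists y^*\in T(y),\ \langle y^*,y-x\rangle=0\}$. Paramonotone maps and strictly pseudomonotone maps are pseudomonotone$_*$, and pseudomonotone$_*$ maps satisfy (1) on every subset of $\Omega$ [4, Theorem 4.1(i)]. Two maps on $\Omega$ are *equivalent* [18] if they have the same zeros and their values generate the same cones elsewhere.

## 2 Solution rules

By a triangle we mean the convex hull of at most three points. Throughout, $\mathcal K$ is a family of nonempty convex weakly compact subsets of $\Omega$ that contains all triangles in $\Omega$. A *rule* $C$ assigns to each $K\in\mathcal K$ a nonempty set $C(K)\subseteq K$. We write
$$xRy\iff x\in C([x,y]).$$

**Definition 2.1** A rule $C$ is called *Arrovian* if it has the following properties.

(A1) *Arrow's axiom.* If $L\subseteq K$ and $C(K)\cap L\ne\emptyset$, then $C(L)=C(K)\cap L$.

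(A2) *Locality.* If $x\neq z$, $y\in(x,z]$ and $xRy$, then $xRz$.

(A3) *Closedness.* The relation $R$ is closed in $\Omega\times\Omega$.

We will use two forms of the Hahn–Banach theorem. Let $I\subseteq X$ be a nonempty open convex cone with $0\notin I$, and set
$$I^-=\{x^*\in X^*:\langle x^*,v\rangle<0\text{ for all }v\in I\}.$$

(H1) If $M$ is convex, $0\in M$ and $M\cap I=\emptyset$, then some $x^*\in I^-$ is nonnegative on $M$.

(H2) If a subspace $V$ meets $I$, then every linear functional $\ell$ on $V$ that is negative on $I\cap V$ extends to an element of $I^-$.

The first is the usual separation theorem. For the second, apply (H1) to $M=\ker\ell$. The restriction of the resulting functional to $V$ is a multiple of $\ell$, and evaluation at a point of $I\cap V$ shows that the multiple is positive.

For a regular map $T$ we set
$$p_T(x,v)=\max_{x^*\in T(x)}\langle x^*,v\rangle,\qquad I_T(x)=\{v\in X:p_T(x,v)<0\}.$$
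By local boundedness and closedness of the graph, $p_T$ is upper semicontinuous on $\Omega\times X$. In particular, $I_T(x)$ is an open convex cone.

**LEMMA 2.2** *Let $T$ be regular and $x\in\Omega$.*

*(i) $I_T(x)=\emptyset$ if and only if $0\in T(x)$. Otherwise $I_T(x)^-=\mathbb R_{++}T(x)$.*

*(ii) If $K$ is convex and $x\in K$, then $x\in S(T,K)$ if and only if $(K-x)\cap I_T(x)=\emptyset$.*

*Proof* (i) If $0\in T(x)$, then clearly $I_T(x)=\emptyset$. Let $0\notin T(x)$ and $y^*\notin\mathbb R_{++}T(x)$. As in [4], we separate the w$^*$-compact set $T(x)$ from $\mathbb R_+y^*$ and obtain $v\in X$ with $p_T(x,v)<0\le\langle y^*,v\rangle$. Hence $I_T(x)\neq\emptyset$ and $I_T(x)^-\subseteq\mathbb R_{++}T(x)$. The opposite inclusion is obvious.

(ii) Necessity is obvious, and sufficiency follows from (i) and (H1). □

**PROPOSITION 2.3** *If $T$ is regular and pseudomonotone$_*$, then $S(T,\cdot)$ is an Arrovian rule.*

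*Proof* We recall the standard existence argument. For $y\in K$, the set
$$M(y)=\{x\in K:\langle y^*,y-x\rangle\ge0\ \ \forall y^*\in T(y)\}$$
is weakly compact. If $x\in\operatorname{co}\{y_1,\dots,y_m\}$ and $x^*\in T(x)$, then $\langle x^*,y_l-x\rangle\ge0$ for some $l$, so $x\in M(y_l)$. By Ky Fan's lemma [19], the sets $M(y)$ have a common point $x$. If $y-x\in I_T(x)$ for some $y\in K$, then $y-x\in I_T(z)$ for $z\in(x,y)$ close to $x$, contradicting $x\in M(z)$. Thus $x\in S(T,K)$ by Lemma 2.2.

Since $xRy$ means $p_T(x,y-x)\ge0$, (A2) and (A3) hold. Finally, let $L\subseteq K$. Obviously $S(T,K)\cap L\subseteq S(T,L)$. If $x\in S(T,K)\cap L$ and $y\in S(T,L)$, then (1) gives $y\in S(T,K)$. This proves (A1). □

## 3 Arrovian rules and pseudomonotone$_*$ maps

We now prove the converse. We begin with the cutting plane property in its abstract form.

**LEMMA 3.1** *Let $C$ satisfy (A1), and let $x,y\in K\in\mathcal K$.*

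*(i) If $x\in C(K)$ and $yRx$, then $y\in C(K)$.*

*(ii) $x\in C(K)$ if and only if $xRz$ for all $z\in K$.*

*Proof* If $x\in C(K)$, then $C([x,z])=C(K)\cap[x,z]$ for every $z\in K$. This gives (i) and the necessity in (ii). For sufficiency, choose $z\in C(K)$ and apply (i). □

Let $C$ be Arrovian. By Lemma 3.1(ii) and (A2), the validity of $xR(x+tv)$ is the same for all $t>0$ with $x+tv\in\Omega$. We denote by $I(x)$ the set of all $v\in X$ for which it fails, and think of these as the improving directions at $x$. Then $I(x)$ is a cone, $0\notin I(x)$, and
$$xRy\iff y-x\notin I(x).$$
By (A3), the set $\{(x,v):v\in I(x)\}$ is open. We refer to this fact as the *openness of $I$*.

The next lemma is one-dimensional, in the spirit of [8–10].

**LEMMA 3.2** *If $xRy$ and $m\in[x,y]$, then $mRy$.*

*Proof* Otherwise $m\ne y$ and $v=y-x\in I(m)$. Choose $m'\in(m,y)$ such that $v\in I(q)$ for all $q\in[m,m']$. No point of $[m,m')$ belongs to $C([m,m'])$, so $m'Rm$. By (A2), $m'Rx$. Lemma 3.1 now gives $m'\in C([x,y])$ and hence $m'Ry$. This contradicts $v\in I(m')$. □

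The decisive step is that solvability on triangles ties the different lines together.

**PROPOSITION 3.3** *For every $x\in\Omega$, the cone $I(x)$ is convex.*

*Proof* First, $I(x)$ does not contain two opposite vectors $\pm v$. Indeed, for small $t>0$ take $z\in C([x-tv,x+tv])$, say $z\in[x-tv,x]$. Then $zR(x+tv)$, and Lemma 3.2 gives $v\notin I(x)$.

It remains to show that $v_1+v_2\in I(x)$ for linearly independent $v_1,v_2\in I(x)$. Choose $t>0$ with $y_i=x+tv_i\in\Omega$, set $y=(y_1+y_2)/2$, and suppose that $xRy$. The segment $[x,y]$ divides $\Delta=\operatorname{co}\{x,y_1,y_2\}$ into the triangles $\Delta_i=\operatorname{co}\{x,y,y_i\}$. Take $z\in C(\Delta)$. We may assume that $z\in\Delta_1$. Take also $w\in C(\Delta_2)$.

The segment $[z,w]$ meets $[x,y]$ at a point $m$. Since $zRw$, Lemma 3.2 gives $mRw$, and so $m\in C(\Delta_2)$ by Lemma 3.1. From $xRy$ we get $xRm$, hence $x\in C(\Delta_2)$ by the same lemma. Thus $xRy_2$, contradicting $v_2\in I(x)$. □

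Let $Z=\{x\in\Omega:I(x)=\emptyset\}$, which is closed in $\Omega$, and define
$$\Gamma(x)=\begin{cases}I(x)^-,&\text{if }x\notin Z,\\ \{0\},&\text{if }x\in Z.\end{cases}$$
Lemma 3.1(ii), Proposition 3.3 and (H1) show that $\Gamma(x)\neq\emptyset$ and
$$C(K)=S(\Gamma,K),\qquad I(x)=\{v:\langle x^*,v\rangle<0\ \ \forall x^*\in\Gamma(x)\}.\tag{2}$$

**LEMMA 3.4** *If $x^*\in\Gamma(x)$, $\langle x^*,y-x\rangle\ge0$ and $yRx$, then $\langle x^*,y-x\rangle=0$ and $x^*\in\Gamma(y)$. In particular, $\Gamma$ is pseudomonotone.*

*Proof* We have both $xRy$ and $yRx$. By Lemma 3.1, for every $w\in\Omega$ the set $C(\operatorname{co}\{x,y,w\})$ contains either both of $x,y$ or neither. Hence $x\in Z$ if and only if $y\in Z$. In that case $x^*=0$ and the conclusion holds.

Let $x,y\notin Z$. If $w\in\Omega$ and $\langle x^*,w-x\rangle\ge0$, then $x\in C(\operatorname{co}\{x,y,w\})$ by (2), and therefore $yRw$. If $\langle x^*,y-x\rangle>0$, such points $w$ would fill a neighbourhood of $y$, contradicting $y\notin Z$. So $\langle x^*,y-x\rangle=0$. It follows that no $v$ with $\langle x^*,v\rangle\ge0$ belongs to $I(y)$, i.e., $x^*\in\Gamma(y)$.

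Finally, a failure of pseudomonotonicity would give $x^*\in\Gamma(x)$ and $y^*\in\Gamma(y)$ with $\langle y^*,x-y\rangle\ge0$ and $\langle x^*,y-x\rangle>0$. This has just been excluded. □

**THEOREM 3.5** *A rule $C$ on $\mathcal K$ is Arrovian if and only if there exists a regular pseudomonotone$_*$ map $T$ on $\Omega$ such that*
$$C(K)=S(T,K)\quad\text{for all }K\in\mathcal K.$$
*The map $T$ is unique up to equivalence.*

*Proof* Sufficiency is Proposition 2.3. Let $C$ be Arrovian. We normalize the cones $\Gamma(x)$ by a partition of unity, as is done for normal cones to sublevel sets in [20].

Let $B$ be the closed unit ball of $X$. By the openness of $I$ and scaling, each point of $\Omega\setminus Z$ has a neighbourhood on which $v+B\subseteq I(x)$ for one fixed vector $v$. Since the cones $I(x)$ are convex, a partition of unity yields a continuous map $d:\Omega\setminus Z\to X$ with $d(x)+B\subseteq I(x)$. Set $\rho(x)=\min\{1,\operatorname{dist}(x,Z)\}$, with $\rho=1$ if $Z=\emptyset$. Define $T(x)=\{0\}$ for $x\in Z$, and otherwise
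$$T(x)=\{x^*:\ \langle x^*,d(x)\rangle=-\rho(x),\ \ \langle x^*,v\rangle\le0\ \ \forall v\in I(x)\}.$$

A nonzero functional that is nonpositive on an open set is negative there. Hence $\mathbb R_{++}T(x)=\Gamma(x)$ for all $x$, and $C=S(T,\cdot)$ by (2). The values of $T$ are nonempty and convex. Also $\|x^*\|\le\rho(x)$ for $x^*\in T(x)$, because $d(x)+B\subseteq I(x)$. This bound shows that the graph is closed at points of $Z$. At the other points, closedness follows from the bound, the continuity of $d$ and $\rho$, and the openness of $I$. Thus $T$ is regular.

By Lemma 3.4, $T$ is pseudomonotone. If $x^*\in T(x)$, $y^*\in T(y)$ and $\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0$, then $yRx$, and the same lemma gives $x^*\in\Gamma(y)\subseteq\widehat T(y)$. By symmetry, $T$ is pseudomonotone$_*$.

Any regular map $T'$ that represents $C$ on segments satisfies $I_{T'}=I$. By Lemma 2.2(i), it is equivalent to $T$. □

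Combining the theorem with Proposition 2.3 and Lemma 3.1(ii), we obtain:

**COROLLARY 3.6** *An Arrovian rule on the triangles of $\Omega$ has exactly one Arrovian extension to all nonempty convex weakly compact subsets of $\Omega$.*

For single-valued rules locality need not be assumed. Note that (A3) holds whenever the solution on $[x,y]$ depends continuously on $(x,y)$.

**COROLLARY 3.7** *Let $K\mapsto\{c(K)\}$ be a single-valued rule satisfying (A3). The following are equivalent.*

*(i) If $L\subseteq K$ and $c(K)\in L$, then $c(L)=c(K)$.*

*(ii) There is a map $g:\Omega\to X^*$ such that $\langle g(y),c(K)-y\rangle<0$ for all $K\in\mathcal K$ and all $y\in K\setminus\{c(K)\}$.*

*(iii) There is a regular strictly pseudomonotone map $T$ with $S(T,K)=\{c(K)\}$ for all $K\in\mathcal K$.*

*Proof* (i)⇒(iii). Condition (i) is (A1). Suppose that (A2) fails for $x,y,z$. By Lemma 3.1 and (A3), the points $q\in[x,z]$ with $xRq$ form a segment $[x,y_0]$, where $y_0\ne x,z$. For $q\in(y_0,z]$, the point $q'=c([x,q])$ lies in $(y_0,q]$, since otherwise (i) would give $q'=c([x,y_0])=x$. As $q'Rx$, letting $q\to y_0$ gives $y_0Rx$. Then both $x$ and $y_0$ are solutions on $[x,y_0]$, a contradiction.

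Thus Theorem 3.5 applies. If $x\ne y$ and $\langle x^*,y-x\rangle\ge0$ for some $x^*\in T(x)$, then $xRy$, so $yRx$ fails. This means that $\langle y^*,y-x\rangle>0$ for all $y^*\in T(y)$.

(iii)⇒(ii). Take any selection $g$ of $T$.

(ii)⇒(i). If $c(K)\in L$ and $c(L)\neq c(K)$, let $y$ be the midpoint of these two points. Then $g(y)$ is negative on the opposite vectors $c(K)-y$ and $c(L)-y$, which is impossible. □

**Example 3.8** Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$.

(a) The three axioms are independent. The rule $S(J,\cdot)$ violates only (A1). Minimization of $x^3-x$ on intervals violates only (A2). Lexicographic minimization in $\mathbb R^2$ violates only (A3).

(b) An Arrovian rule need not minimize any function. The map $T(x)=x+2Jx$ is strictly monotone. If $x_0,x_1,x_2,x_3=x_0$ are the cube roots of unity in counterclockwise order, then $\langle T(x_k),x_{k+1}-x_k\rangle=\sqrt3-3/2>0$. Hence $x_k$ is the only solution on $[x_k,x_{k+1}]$ for each $k$.

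(c) The openness of $\Omega$ cannot be dropped. Minimization of $-\sqrt{x_1}-\sqrt{x_2}$ on subsets of the closed positive quadrant satisfies (A1)–(A3). At $(1,0)$ the directions $(1,0)$ and $(-k,1)$, $k\in\mathbb N$, are improving, and no linear functional is negative on all of them.

## 4 Separable rules and paramonotone maps

In this section $X=X_1\times\dots\times X_N$ and $\Omega=\Omega_1\times\dots\times\Omega_N$, where $N\ge3$ and $\Omega_i$ is an open convex subset of a Banach space $X_i$. We regard $X_i$ as a subspace of $X$ and write $x_i^*$ for the restriction of $x^*$ to $X_i$. The point obtained from $x$ by replacing $x_i$ with $\xi$ is denoted by $(\xi,x_{-i})$.

**Definition 4.1** A rule is called *separable* if, whenever $i\ne j$ and $x,y$ agree outside the coordinates $i,j$, the validity of $xRy$ does not depend on the common values of the other coordinates. The factor $i$ is called *essential* if $xRy$ fails for some $x,y$ that differ only in the coordinate $i$.

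Let $C$ be Arrovian and separable, and let $I,Z,\Gamma$ be as in Section 3. Separability says that $I(x)\cap(X_i+X_j)$ depends only on $(x_i,x_j)$. Using two different indices $j$, we see that $I(x)\cap X_i$ depends only on $x_i$. Let $Z_i$ be the set of those $x_i$ for which it is empty. Applying (H2) to $V=X_i+X_j$, we get:

(T) If $x_i=y_i$ and $x_j=y_j\notin Z_j$, then for each $x^*\in\Gamma(x)$ there exists $y^*\in\Gamma(y)$ with $y_i^*=x_i^*$ and $y_j^*=x_j^*$.

**LEMMA 4.2** $Z=Z_1\times\dots\times Z_N$.

*Proof* The inclusion $\subseteq$ is obvious. Suppose that $x_i\in Z_i$ for all $i$ and $v\in I(x)$. Choose $t>0$ so that $v\in I(y)$ for $y=x+tv$, and let $y^*\in\Gamma(y)$. Since $x_i\in Z_i$, we have $(x_i,y_{-i})Ry$. By (2) and pseudomonotonicity, $\langle y_i^*,v_i\rangle\ge0$. Summing over $i$ contradicts $v\in I(y)$. □

In the next two lemmas all factors are assumed essential. To attach a length to the directions in $\Gamma$ we need a unit of measurement. It is supplied by a point at which the rates of exchange between the factors are unique. The argument is related to the generic single-valuedness results of [18].

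**LEMMA 4.3** *There exist $e\in\Omega$ and $d_i\in X_i$ with $-d_i\in I(e)$, $i=1,\dots,N$, having the following property. For $j\ne k$ and $\delta>0$, if $(y_j,y_k)$ is sufficiently close to $(e_j,e_k)$, then, whatever the other coordinates of $y$,*
$$(1-\delta)\langle y^*,d_k\rangle<\langle y^*,d_j\rangle<(1+\delta)\langle y^*,d_k\rangle\quad\text{for all }y^*\in\Gamma(y).\tag{3}$$
*In particular, $\langle y^*,d_j\rangle=\langle y^*,d_k\rangle>0$ if $(y_j,y_k)=(e_j,e_k)$.*

*Proof* Since the factors are essential, there are $x^0\in\Omega$ and $d_i\in X_i$ with $-d_i\in I(x^0)$ for all $i$. These relations persist on a relatively open neighbourhood $U$ of $x^0$ in $x^0+\operatorname{span}\{d_1,\dots,d_N\}$. For a rational combination $w$ of the $d_i$ and a rational $\varepsilon>0$, the set
$$F(w,\varepsilon)=\{x\in U:\ w-\varepsilon d_1\notin I(x),\ \ -w-\varepsilon d_1\notin I(x)\}$$
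is closed in $U$.

This set has empty interior in $U$. Otherwise it contains points $x$ and $y=x+t(w-\varepsilon d_1)$ with $t>0$. By (2), some $y^*\in\Gamma(y)$ satisfies $\langle y^*,-w-\varepsilon d_1\rangle\ge0$. Since $xRy$, pseudomonotonicity gives $\langle y^*,w-\varepsilon d_1\rangle\ge0$. Adding, we get $\langle y^*,d_1\rangle\le0$, which contradicts $-d_1\in I(y)$.

By Baire's theorem, some $e\in U$ lies in none of these sets. The ratio $\langle e^*,d_i\rangle/\langle e^*,d_1\rangle$ is then the same for all $e^*\in\Gamma(e)$. Indeed, a rational $q$ strictly between two of its values would give $e\in F(d_i-qd_1,\varepsilon)$ for small $\varepsilon$. We rescale the $d_i$ so that all these ratios equal $1$.

By (2), the vectors $d_j-(1+\delta)d_k$ and $(1-\delta)d_k-d_j$ now belong to $I(e)$. By openness and separability they belong to $I(y)$ for $(y_j,y_k)$ near $(e_j,e_k)$. This is (3). □

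For $\xi\in\Omega_i$ we define
$$A_i(\xi)=\{x_i^*:\ x^*\in\Gamma(\xi,e_{-i}),\ \ \langle x^*,d_j\rangle=1\text{ for all }j\ne i\}.\tag{4}$$
By Lemma 4.3 it suffices to impose the normalization for one index $j\neq i$. Hence (T) shows that, for every $x\in\Omega$ and $k\ne i$ with $x_k=e_k$,
$$A_i(x_i)=\{x_i^*:\ x^*\in\Gamma(x),\ \ \langle x^*,d_k\rangle=1\}.\tag{5}$$

**LEMMA 4.4** *The map $A_i$ is regular and pseudomonotone, and its set of zeros is $Z_i$. Moreover, if $a\in A_i(\xi)$, $v\in X_i$ and $a_t\in A_i(\xi+tv)$, then*
$$\liminf_{t\downarrow0}\langle a_t,v\rangle\ge\langle a,v\rangle.\tag{6}$$

*Proof* Fix distinct indices $j,k$ different from $i$. The values of $A_i$ are nonempty. By (H2) applied to $X_i+\mathbb Rd_k$, we have $a\in A_i(\xi)$ if and only if
$$\langle a,v\rangle+s\le0\quad\text{whenever }v\in X_i\text{ and }v+sd_k\in I(\xi,e_{-i}).$$
(The inequality is then strict, because the cone is open.) Hence the values are convex, and the graph is closed by the openness of $I$. For some $r>0$ we have $v-d_k\in I(\eta,e_{-i})$ whenever $\|v\|\le r$ and $\eta$ is near $\xi$. So $A_i$ is bounded by $1/r$ near $\xi$, and it is regular.

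Pseudomonotonicity is inherited from $\Gamma$ through (4). By (H1), an element of $\Gamma(\xi,e_{-i})$ vanishing on $X_i$ exists exactly when $\xi\in Z_i$.

To prove (6), set $\sigma=\langle a,v\rangle$, $x=(\xi,e_{-i})$ and $y^t=x+t(v-\sigma d_j)$. If $x^*$ corresponds to $a$ in (4), then $\langle x^*,y^t-x\rangle=0$. Since $y^t_k=e_k$, formula (5) provides $y^*\in\Gamma(y^t)$ with $y_i^*=a_t$ and $\langle y^*,d_k\rangle=1$. Pseudomonotonicity of $\Gamma$ gives
$$\langle a_t,v\rangle\ge\sigma\langle y^*,d_j\rangle.$$
By (3), the right-hand side tends to $\sigma$ as $t\downarrow0$. □

**THEOREM 4.5** *Let $N\ge3$, and let $C$ be an Arrovian rule on $\Omega_1\times\dots\times\Omega_N$ for which all factors are essential. Then $C$ is separable if and only if there exist regular maps $A_i:\Omega_i\to2^{X_i^*}$ such that*
$$C(K)=S(A,K)\ \text{ for all }K\in\mathcal K,\qquad\text{where }A(x)=A_1(x_1)\times\dots\times A_N(x_N).$$
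*In this case:*

*(i) the maps $A_i$ are unique up to multiplication by one common positive constant;*

*(ii) all but at most one of them are paramonotone.*

*Proof* Write $p_i$ for $p_{A_i}$. If the representation holds, then $xRy$ means $\sum_ip_i(x_i,y_i-x_i)\ge0$, so $C$ is separable.

Conversely, let $C$ be separable and define $A_i$ by (4). By Lemmas 4.2 and 4.4, the set of zeros of $A$ is $Z$. In view of (2), it suffices to prove that
$$\Gamma(x)=\mathbb R_{++}A(x)\quad\text{for }x\notin Z.\tag{7}$$

Let $x^*\in\Gamma(x)$ and consider the intervals $\Lambda_i=\{\lambda>0:\lambda x_i^*\in A_i(x_i)\}$. Suppose that $i\ne j$ and $x_j\notin Z_j$, and take a third index $k$. By (T), some $y^*\in\Gamma(e_k,x_{-k})$ has the same components $i,j$ as $x^*$. By (5), $1/\langle y^*,d_k\rangle\in\Lambda_i\cap\Lambda_j$. An index $j$ with $x_j\notin Z_j$ exists by Lemma 4.2, so all the $\Lambda_i$ are nonempty.

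If $x_i\in Z_i$ and $x_j\in Z_j$, then the convex sets $A_i(x_i)$ and $A_j(x_j)$ contain $0$, so $\Lambda_i$ and $\Lambda_j$ both contain all small $\lambda>0$. Thus the intervals intersect pairwise, and therefore have a common point. This gives $x^*\in\mathbb R_{++}A(x)$.

Now let $a\in A(x)$ and $v\in I(x)$. For small $t>0$ we have $v\in I(x+tv)$. By the inclusion just proved, some $a_t\in A(x+tv)$ satisfies $\langle a_t,v\rangle<0$. Applying (6) in each factor, we obtain $\langle a,v\rangle\le0$. Since $a\ne0$ and $I(x)$ is open, $a\in\Gamma(x)$. This proves (7).

(i) Let $A'$ be a product of regular maps that represents $C$ on segments. By Lemma 2.2, (7) holds for $A'$. By Lemma 4.3, for any choice of $a_j\in A_j'(e_j)$, $j=1,\dots,N$, the numbers $\langle a_j,d_j\rangle$ are positive and equal. As the $a_j$ can be chosen independently, their common value is a constant $c$. Inserting (7) for $A'$ into (4) gives $A_i'=cA_i$.

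(ii) Let $\xi\in\Omega_i$, $v\in X_i$ and $\sigma=p_i(\xi,v)\ne0$. We call $(\xi,v)$

- a *falling pair* of slope $\sigma$ if $p_i(\xi+tv,v)<\sigma$ for all small $t>0$;
- a *flat pair* of slope $\sigma$ if $\langle a,v\rangle=\sigma$ for all $a\in A_i(\xi+tv)$ and all small $t\ge0$.

Multiplying $v$ by a positive number preserves these properties and rescales the slope. We establish two claims.

(a) *If $A_i$ is not monotone, it has falling pairs with slopes of both signs.*

There are $a\in A_i(\xi)$ and $b\in A_i(\eta)$ with $\langle a,w\rangle>\langle b,w\rangle$, where $w=\eta-\xi$. By pseudomonotonicity, these two numbers are both positive or both negative. Exchanging $(\xi,a)$ with $(\eta,b)$ turns one case into the other, so both cases occur.

The function $\varphi(s)=p_i(\xi+sw,w)$ is upper semicontinuous. By (6), applied at $\eta$ in the direction $-w$,
$$\limsup_{s\uparrow1}\varphi(s)\le\langle b,w\rangle<\varphi(0).$$
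Choose $s_1\in(0,1)$ with $\varphi(s_1)<\varphi(0)$, and let $s_0$ be the largest maximizer of $\varphi$ on $[0,s_1]$. Then $s_0<s_1$ and $\varphi(s)<\varphi(s_0)$ on $(s_0,s_1]$. Put $\zeta=\xi+s_0w$. In the positive case, $\varphi(s_0)\ge\varphi(0)>0$. In the negative case, $\langle b,\zeta-\eta\rangle>0$, and pseudomonotonicity gives $\varphi(s_0)<0$. In each case $(\zeta,w)$ is a falling pair with the required sign.

(b) *If $A_i$ is monotone but not paramonotone, it has flat pairs with slopes of both signs.*

In this case there exist
$$a\in A_i(\xi)\setminus A_i(\eta),\quad b\in A_i(\eta),\qquad\langle a,w\rangle=\langle b,w\rangle=:\sigma,\quad w=\eta-\xi.\tag{8}$$
If $\sigma=0$, then $(\eta,e_{-i})R(\xi,e_{-i})$. Lemma 3.4, applied to a functional corresponding to $a$ in (4), would then give $a\in A_i(\eta)$. So $\sigma\ne0$. By monotonicity, $\langle c,w\rangle=\sigma$ for all $c\in A_i(\zeta)$ and $\zeta\in(\xi,\eta)$. Hence the midpoint of this segment forms flat pairs with $w$ and $-w$.

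Suppose now that $A_1$ and $A_2$ both fail to be paramonotone. We consider points whose coordinates $k\ge3$ equal $e_k$, and display only their first two coordinates. These points lie outside $Z$, so (7) applies to them.

Assume that $A_1$ is not monotone. By (a) and (b), there are a falling pair $(\xi_1,v_1)$ of slope $1$ for $A_1$ and a falling or flat pair $(\xi_2,v_2)$ of slope $-1$ for $A_2$. Put $x=(\xi_1,\xi_2)$ and $v=v_1+v_2$. Then $p_A(x,v)=0$, while $p_A(x+tv,v)<0$ for small $t>0$. This contradicts the pseudomonotonicity of $\Gamma$. Thus $A_1$ is monotone, and by symmetry so is $A_2$.

Take $\xi,\eta,a,b,w,\sigma$ as in (8) for $A_1$, and a flat pair $(\zeta,u)$ of slope $-\sigma$ for $A_2$. Choose an integer $m$ so large that flatness holds for $0\le t\le1/m$, and set $\xi^l=\xi+(l/m)w$. We show by induction that $a\in A_1(\xi^l)$ for $l=0,\dots,m$.

This is true for $l=0$. Assume it for some $l<m$, and put
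$$x=(\xi^l,\zeta),\qquad y=(\xi^{l+1},\zeta+u/m).$$
Choose $x^*\in A(x)$ with $x_1^*=a$. Choose $y^*\in A(y)$, with $y_1^*=b$ if $l+1=m$. Then
$$\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=(\sigma-\sigma)/m=0.$$
By Lemma 3.4 and (7), $\lambda x^*\in A(y)$ for some $\lambda>0$. Evaluating the second component at $u$ gives $-\lambda\sigma=-\sigma$. So $\lambda=1$ and $a\in A_1(\xi^{l+1})$.

For $l=m$ we obtain $a\in A_1(\eta)$, contradicting (8). □

When all $\Omega_i$ are equal to one set $\Omega_0$, we call a rule *symmetric* if $R$ is invariant under permutations of the coordinates.

**COROLLARY 4.6** *Let $N\ge3$. A rule $C$ on $\Omega_0^N$ is Arrovian, separable and symmetric if and only if*
$$C=S(A_0\times\dots\times A_0,\cdot)$$
*for a regular paramonotone map $A_0$ on $\Omega_0$. This map is unique up to a positive constant. The rule is single-valued if and only if $A_0$ is strictly monotone.*

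*Proof* A product of paramonotone maps is paramonotone. Its rule is therefore Arrovian by Proposition 2.3, and separability and symmetry are clear.

Conversely, by symmetry either all factors are essential or none is. If none is, Lemma 4.2 gives $Z=\Omega$. We take $A_0=\{0\}$, which is the only monotone map on $\Omega_0$ having every point as a zero.

If all factors are essential, apply Theorem 4.5. Interchanging $A_i$ and $A_j$ gives another representation of $R$, and hence of $C$. By (i), $A_j=cA_i$ and $A_k=cA_k$ for $k\ne i,j$. Since $A_k(e_k)$ is bounded and does not contain $0$, we have $c=1$. Thus the maps $A_i$ coincide, and by (ii) they are paramonotone. Uniqueness follows from (i).

Strict monotonicity clearly implies uniqueness of solutions. If instead $\langle a-b,\xi-\eta\rangle=0$ with $\xi\ne\eta$, $a\in A_0(\xi)$ and $b\in A_0(\eta)$, then $(\xi,\eta,\xi,\dots,\xi)$ and $(\eta,\xi,\xi,\dots,\xi)$ are both solutions on the segment joining them. □

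If $\Omega_0$ is an interval, then $A_0$ is the subdifferential of a convex function $f$, and the rule minimizes $\sum_if(x_i)$. This is the type of conclusion reached in [14]. Example 3.8(b) shows that already for two-dimensional blocks the objective function has to be replaced by a monotone map.

**Example 4.7** The exceptional factor in Theorem 4.5(ii) can occur. On $(0,\infty)^3$, the map $A(x)=(3/x_1,-1/x_2,-1/x_3)$ is a positive multiple of the gradient of the convex function $x_1^3/(x_2x_3)$. Its rule is Arrovian and separable, but $A_1$ is not monotone.

## 5 Application to cutting planes and to majority voting

Theorem 3.5 makes the cutting plane methods for pseudomonotone$_*$ maps, such as those of [3], available for Arrovian rules. We illustrate this with the classical centre of gravity method.

**PROPOSITION 5.1** *Let $C$ be an Arrovian rule on $\Omega\subseteq\mathbb R^n$. There is a map $g:\Omega\to\mathbb R^n$ with the following property. For any $K_0\in\mathcal K$ with nonempty interior, let $x_k$ be the centre of gravity of $K_k$, where*
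$$K_{k+1}=\{y\in K_k:\langle g(x_k),y-x_k\rangle\le0\}.$$
*Then every cluster point of $(x_k)$ belongs to $C(K_0)$.*

*Proof* Let $g$ be a selection of the map $T$ of Theorem 3.5, and let $z\in C(K_0)$. By pseudomonotonicity, $z\in K_k$ for all $k$. Given a cluster point $\bar x$, take a subsequence along which $x_k\to\bar x$ and $g(x_k)\to\bar x^*\in T(\bar x)$.

A convex body $M\subseteq\mathbb R^n$ with centre of gravity $0$ satisfies $-M\subseteq nM$ [21]. Hence $x_k-(z-x_k)/n\in K_k$. Since the sets $K_k$ are closed and nested, $z'=\bar x-(z-\bar x)/n$ lies in all of them. Thus $\langle g(x_k),z'-x_k\rangle\le0$ for every $k$. In the limit we get $\langle\bar x^*,z-\bar x\rangle\ge0$, and (1) gives $\bar x\in C(K_0)$. □

Our second application concerns a problem whose statement involves no map. Let $f_1,\dots,f_m:\Omega\to\mathbb R$ be the loss functions of $m$ voters. We assume that they are continuous and strictly quasiconvex, i.e., $f_l(z)<\max\{f_l(x),f_l(y)\}$ for $x\ne y$ and $z\in(x,y)$. A point $x\in K$ is a *Condorcet winner* of $K$ if, for every other $y\in K$, more than half of the voters have $f_l(x)<f_l(y)$.

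**PROPOSITION 5.2** *If every triangle in $\Omega$ has a Condorcet winner, then so does every nonempty convex weakly compact set $K\subseteq\Omega$. The winner is the unique element of $S(T,K)$, for a regular strictly pseudomonotone map $T$ independent of $K$.*

*Proof* Winners are unique, and the rule they define on triangles satisfies condition (i) of Corollary 3.7. By strict quasiconvexity, $x$ is the winner of $[x,y]$ if and only if more than half of the $f_l$ attain their minimum over $[x,y]$ at $x$. This condition is closed, so (A3) holds and Corollary 3.7 yields $T$.

By Proposition 2.3, there exists $x\in S(T,K)$. Any such $x$ is the winner of every segment $[x,y]\subseteq K$, and hence of $K$. □

For odd $m$, every segment has a Condorcet winner by the median voter theorem [22], and the resulting choice on segments satisfies (A1)–(A3). But let $f_1,f_2,f_3$ be the Euclidean distances to the vertices of a nondegenerate triangle. Each point of the triangle lies off some side, and two voters prefer its projection onto that side, so the triangle has no winner. Thus triangles cannot be replaced by segments in Proposition 5.2, Corollary 3.6 or Theorem 3.5.
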